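# Which Games Can a Consensus Penalty Make Monotone?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Huang and Hu proved that their distributed Douglas-Rachford algorithm finds a generalized Nash equilibrium whenever one exists and a Laplacian penalty makes the extended pseudogradient maximally monotone. This condition mentions neither smoothness nor strong monotonicity. We determine exactly which games satisfy it. For real-valued convex objectives, a suitable penalty exists if and only if the game is strongly monotone in the directions that affect other players, uniformly over independent translations of the objectives. Thus, in the coupled variables, the condition is strictly stronger than strong monotonicity. The result needs no regularity in the rivals' decisions, has a version for extended-valued objectives, and persists for general monotone Lipschitz consensus mechanisms. We also find the smallest admissible penalty for locally Lipschitz pseudogradients, prove linear convergence for fully coupled nonsmooth games without shared constraints, and compute thresholds for Nash-Cournot games.**

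## I. Introduction

In a networked generalized Nash equilibrium problem (GNEP), a player's objective may depend on decisions that it cannot observe. The usual remedy is to give every player an estimate of the whole decision vector and to penalize disagreement between neighbors. The pseudogradient $F$ of the game is then replaced by an operator $\mathcal F_\rho$ on the space of estimates, where $\rho$ is the weight of the penalty. If $\mathcal F_\rho$ is maximally monotone, resolvent splitting methods apply without any smoothness assumption.

Early work [2] considered the hypothesis that $\mathcal F_0$ is monotone. A second line of work assumes that $F$ is strongly monotone and Lipschitz continuous, and shows that for large $\rho$ the monotonicity inequality holds when one of its two arguments is on consensus [3]–[5]. These assumptions on $F$ remain standard [6], [7], although some algorithms cope with weaker ones [8], [9]. Huang and Hu [1] analyze their Douglas-Rachford (DR) algorithm under the standard assumptions, which they call Condition B. They also offer an alternative, Condition A, whose main requirement is that $\mathcal F_\rho$ be maximally monotone. They verify it for a quadratic game that satisfies Condition B as well.

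This paper asks which games satisfy Condition A. The closest result we know is due to Bianchi and Grammatico [10]. They compare the hypotheses used in this literature and show, for differentiable objectives, that monotonicity of $\mathcal F_0$ forces the game to be decoupled. In Rockafellar's terminology [11], we are asking when monotonicity can be *elicited* by a positive penalty. His sufficient conditions concern affine or differentiable maps.

We give a necessary and sufficient condition for arbitrary proper, lower semicontinuous, convex objectives (Theorem 1). Its main content is a rigidity property. Suppose that every decision direction affects some rival. Then, as $\rho$ grows, $\mathcal F_\rho$ either never becomes monotone or passes from nonmonotone to *strongly* monotone at a single value of $\rho$. In the second case $F$ itself is strongly monotone. Condition A therefore relaxes the smoothness in Condition B, but it demands more monotonicity in the coupled variables. We then identify the critical penalty (Theorem 2) and use the rigidity to bound the speed of the DR algorithm (Theorem 3), a question raised in [1].

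*Basic Notations:* We write $[v_i]_i$ for a vertical stack, $\mathrm{blkd}$ for a block diagonal matrix, $N_S$ for the normal cone of $S$, and $(a)_+:=\max\{a,0\}$. A quadratic form $q(\cdot)$ and its symmetric bilinear form $q(\cdot,\cdot)$ share a letter. We use the following finite-dimensional facts from [12]:

- A monotone operator $T$ is maximal if and only if $T+\alpha I$ is onto for some, equivalently all, $\alpha>0$ (Minty's theorem).
- Adding a monotone linear map preserves maximal monotonicity.
- A monotone operator with full domain is bounded on bounded sets.
- A maximally and strongly monotone operator has exactly one zero.

## II. Problem Formulation

### A. Game Formulation

Each player $i\in\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\mathbb R^{n_i}$ to minimize $J_i(x_i;x_{-i})$. Let $n:=\sum_i n_i$ and
$$F_i(x):=\partial_{x_i}J_i(x_i;x_{-i}),\qquad F(x):=F_1(x)\times\dots\times F_N(x).$$
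The local sets and shared constraints of the GNEP do not enter $\mathcal F_\rho$, so we postpone them to Section IV.

**Assumption 1.** *(Convexity) For every $i$ and $x_{-i}$, the function $J_i(\cdot\,;x_{-i}):\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.*

Nothing is assumed about the dependence on $x_{-i}$. Let $\mathcal R_i$ be the matrix that selects block $i$ of a vector in $\mathbb R^n$. We call $z\in\mathbb R^{n_j}$ a *private direction* of player $j$ if
$$F_i(x+h\mathcal R_j^Tz)=F_i(x)\quad\text{for all } i\ne j,\ x\in\mathbb R^n,\ h\in\mathbb R .$$
These directions form a subspace. Let $P_j$ be the projector onto its orthogonal complement, and set
$$P:=\mathrm{blkd}(P_1,\dots,P_N),\qquad \boldsymbol P:=I_N\otimes P .$$
The game is *fully coupled* if $P=I$ and *decoupled* if $P=0$. With scalar decisions, full coupling means only that each decision affects some rival's subdifferential somewhere.

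### B. Networked Game Formulation

**Assumption 2.** *(Connectivity) The communication graph has no self-loops and is connected when edge directions are ignored.*

Let $B$ be the incidence matrix, $L:=BB^T$, $L_n:=L\otimes I_n$ and $d_i:=L_{ii}$. Let $\sigma_1$ be the smallest positive eigenvalue of $L$. Player $i$ stores $y_i\in\mathbb R^n$, consisting of its decision $y_i^i$ and its estimates $y_i^{-i}$. With $\boldsymbol y:=[y_i]_i$ and $\mathcal R:=\mathrm{blkd}(\mathcal R_1,\dots,\mathcal R_N)$, define
$$\mathcal F(\boldsymbol y):=F_1(y_1)\times\dots\times F_N(y_N),\qquad \mathcal F_\rho:=\mathcal R^T\mathcal F+\rho L_n. \tag{1}$$
Condition A [1, Assumption 4] requires that a variational equilibrium exist and that $\mathcal F_{\rho_\mu/2}$ be maximally monotone, where $\rho_\mu$ is the algorithm's penalty parameter.

Write $E(\boldsymbol v):=\langle\boldsymbol v,L_n\boldsymbol v\rangle$. Applying the Cauchy-Schwarz inequality to block $j$ along a path from $i$ to $j$ gives $\sum_j\|v_i^j-v_j^j\|^2\le NE(\boldsymbol v)$. Hence
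$$\|\boldsymbol v-\mathbf 1_N\otimes\mathcal R\boldsymbol v\|^2\le N^2E(\boldsymbol v). \tag{2}$$

## III. Characterization of the Monotonicity Condition

We first state two properties of a game that do not refer to the graph. We then develop a way to linearize a nonsmooth game, and use it to prove the characterization.

### A. Two Properties of the Game

**(S)** There is $\eta>0$ such that, for all $a_1,\dots,a_N,u\in\mathbb R^n$, $s_i\in F_i(a_i+u)$ and $s_i'\in F_i(a_i)$,
$$\sum_i\langle s_i-s_i',u_i\rangle\ge\eta\|Pu\|^2 .$$

**(H)** There is $c>0$ such that, for all $i$, all $a,u\in\mathbb R^n$, $s\in F_i(a+u)$ and $s'\in F_i(a)$,
$$\langle s-s',u_i\rangle\ge-c\|Pu\|^2 .$$

With $P=I$ and $a_1=\dots=a_N$, the inequality in (S) is strong monotonicity of $F$. Property (S) asks that the same modulus survive when each objective is translated by its own vector. Property (H) is a hypomonotonicity bound, and it is needed separately only for extended-valued objectives.

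**Lemma 1.** *Suppose Assumption 1 holds and every $J_i$ is real-valued. Then (S) implies (H).*

*Proof.* See Appendix A. □

### B. Linearization through Proximal Responses

Suppose (H) holds, and fix $t:=1/((4N+1)c)$. Define
$$p_i(\zeta,w):=\operatorname*{argmin}_\xi\Big[J_i(\xi;w)+\tfrac1{2t}\|\xi-\zeta\|^2\Big],$$
so that
$$s\in F_i(x)\iff x_i=p_i(x_i+ts,\,x_{-i}). \tag{3}$$

**Lemma 2.** *Under Assumption 1 and (H),*
$$\|p_i(\zeta,w)-p_i(\zeta',w')\|\le\|\zeta-\zeta'\|+\tfrac1{2\sqrt N}\|w-w'\|.$$

*Proof.* A proximal map is nonexpansive in $\zeta$. For $\xi:=p_i(\zeta,w)-p_i(\zeta,w')$, (3) and (H) give $-\|\xi\|^2/t\ge-c(\|\xi\|^2+\|w-w'\|^2)$. This is $4N\|\xi\|^2\le\|w-w'\|^2$. □

By Rademacher's theorem, $p_i$ is differentiable almost everywhere. To each point of differentiability, with derivative $D_i$, we attach the *tangent space*
$$V_i:=\{(v,g)\in\mathbb R^n\times\mathbb R^{n_i}\mid v^i=D_i(v^i+tg,\,v^{-i})\}.$$
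An element of $V_i$ is determined by its *coordinates* $(\zeta,w):=(v^i+tg,v^{-i})$, which can be prescribed freely. Put $q_i(v,g):=\langle g,v^i\rangle$. For $\psi=(v_i,g_i)_i\in V_1\times\dots\times V_N$, put $\boldsymbol v:=[v_i]_i$ and $q(\psi):=\sum_iq_i(v_i,g_i)$.

**Lemma 3.** *Suppose Assumption 1 and (H) hold, and let $K$ be a symmetric matrix. Then $\mathcal R^T\mathcal F+K$ is monotone if and only if*
$$q(\psi)+\langle\boldsymbol v,K\boldsymbol v\rangle\ge0\quad\text{for all }\psi\in V_1\times\dots\times V_N \tag{4}$$
*and every choice of tangent spaces. In that case it is maximally monotone.*

*Proof.* See Appendix B. □

Infinitesimal tests of this kind for hypomonotone operators are known; see [13]. What matters here is that the $N$ tangent spaces may be taken at unrelated points.

### C. Main Result

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

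*(a) $\mathcal F_\rho$ is monotone for some $\rho\ge0$.*

*(b) $\mathcal F_\rho-\eta\boldsymbol P$ is maximally monotone for some $\rho\ge0$ and $\eta>0$.*

*(c) The game satisfies (S) and (H). For real-valued objectives, this is (S) alone.*

*When they hold, the values of $\rho$ in (a) form an interval $[\rho^*,\infty)$, on which $\mathcal F_\rho$ is maximally monotone. For every $\rho>\rho^*$, (b) holds with some $\eta>0$. Finally, $\rho^*=0$ if and only if the game is decoupled.*

*Proof.* See Appendix C. □

The main step is (a)⇒(b). Suppose a rival reacts to some direction of player $j$ at just one point. We may hold that rival's estimate near this point while placing player $j$ anywhere. Monotonicity then forces $J_j$ to be uniformly convex in that direction everywhere. A Cauchy-Schwarz argument shows that the interaction terms cannot cancel this curvature.

**Remark 1.** Whether a suitable penalty exists does not depend on the graph. If the game is fully coupled and $F$ is not strongly monotone, no penalty works on any graph, even if $F$ is strictly monotone or cocoercive.

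**Remark 2.** If $F(x)=Mx+f$, translations have no effect, and (S) reads $M+M^T\succeq2\eta P$. An affine map that is monotone relative to one point is monotone. For quadratic games, Theorem 1 is therefore also a converse to the restricted monotonicity lemmas of [1], [3]–[5]. There is no such converse for nonlinear games. Following the type of example in [10], take $J_1=x_1^4(1+x_2^2)$ and $J_2=x_2^4(1+x_1^2)$. Then $P=I$ and $\langle\mathcal F_0(\boldsymbol y),\boldsymbol y\rangle\ge0$, but the Jacobian of $F$ vanishes at the origin.

**Example 1.** *(The projector cannot be dropped.)* Let $J_1=\frac12(x_1-x_2)_+^2$ and $J_2=\frac12x_2^2$, so that $P=\mathrm{diag}(0,1)$. The sum in (S) equals $\vartheta u_1(u_1-u_2)+u_2^2$ for some $\vartheta\in[0,1]$, which is at least $\frac34u_2^2$. So (S) holds, although every $(x_1,0)$ with $x_1\le0$ is an equilibrium.

**Example 2.** *(The coupling can be nonsmooth.)* Let $J_i=\frac\alpha2x_i^2+\varphi_i(x_{-i})|x_i|$, where $\varphi_i\ge0$ is $\ell$-Lipschitz. The $i$th term in (S) is at least $\alpha u_i^2-\ell|u_i|\|u_{-i}\|$. Hence (S) holds when $\alpha>\ell\sqrt{N-1}$.

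One might hope to escape (S) by replacing the Laplacian with a nonlinear or dynamic consensus mechanism. The next result rules this out for a large class of mechanisms.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal K$ be a monotone Lipschitz map on $\mathbb R^{nN}\times\mathbb R^d$ such that, for some matrix $G$,*
$$\mathcal K(\boldsymbol y+\mathbf 1_N\otimes x,\ \mu+Gx)=\mathcal K(\boldsymbol y,\mu)\quad\text{for all }\boldsymbol y,\mu,x.$$
*If $(\boldsymbol y,\mu)\mapsto(\mathcal R^T\mathcal F(\boldsymbol y),0)+\mathcal K(\boldsymbol y,\mu)$ is monotone, then (S) and (H) hold.*

*Proof.* Put $e(x):=(\mathbf 1_N\otimes x,Gx)$. Monotonicity and invariance give $\langle\mathcal K\omega-\mathcal K\omega',\omega-\omega'+e(x)\rangle\ge0$ for all $x$. Thus $\mathcal K\omega-\mathcal K\omega'$ is orthogonal to every $e(x)$.

Given $\boldsymbol y,\boldsymbol y'$, let $\boldsymbol v:=\boldsymbol y-\boldsymbol y'$, $u:=\mathcal R\boldsymbol v$, $\omega:=(\boldsymbol y,Gu)$ and $\omega':=(\boldsymbol y',0)$. If $\ell$ is the Lipschitz constant of $\mathcal K$, then (2) gives
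$$\langle\mathcal K\omega-\mathcal K\omega',\omega-\omega'\rangle=\langle\mathcal K(\omega-e(u))-\mathcal K\omega',\omega-e(u)-\omega'\rangle\le\ell N^2E(\boldsymbol v).$$
So $\mathcal F_{\ell N^2}$ is monotone, and Theorem 1 applies. □

This covers weight-balanced directed Laplacians, the edge multipliers of [1] and, after rescaling its auxiliary equation, the anchor filter of [8]. It does not restrict convergence proofs that avoid monotonicity of the extended operator.

### D. The Smallest Penalty

The graph matters only through the value of $\rho^*$. Let $L^+$ be the pseudoinverse of $L$ and let $\phi_i$ be the $i$th column of $(L^+)^{1/2}$. Then $\|\phi_i-\phi_j\|^2$ is the effective resistance between nodes $i$ and $j$ [14].

For locally Lipschitz $F$, let $\mathcal M$ be the set of block matrices $M=[M_{ij}]$ whose $i$th block row is the Jacobian of $F_i$ at some point of differentiability. The point may differ from row to row. Define
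$$\Gamma_M(u):=\sum_j\Big\|\sum_{i}(\phi_i-\phi_j)\otimes M_{ij}^Tu_i\Big\|^2 .$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $F$ is single-valued and locally Lipschitz on $\mathbb R^n$, and $\rho>0$. Then $\mathcal F_\rho$ is maximally monotone if and only if*
$$4\rho\,\langle u,Mu\rangle\ge\Gamma_M(u)\quad\text{for all }M\in\mathcal M,\ u\in\mathbb R^n. \tag{5}$$

*Proof.* See Appendix D. □

## IV. Convergence Results

We now restore the nonempty closed convex local sets $\Omega_i$ and the $m$ shared constraints $\sum_iA_ix_i\le\sum_ib_i$. Let $\Omega:=\prod_i\Omega_i$, $\Lambda:=\mathrm{blkd}(A_1,\dots,A_N)$, $\boldsymbol b:=[b_i]_i$ and $B_n:=B\otimes I_n$, with $B_m$ and $L_m$ defined likewise. For $\omega=[\boldsymbol y;\boldsymbol\lambda;\boldsymbol\mu;\boldsymbol z]$ and $\rho_\mu,\rho_z>0$, the splitting of [1] is $\mathcal T=\mathcal A+\mathcal B$, where
$$\mathcal B\omega=\frac12\begin{bmatrix}\rho_\mu L_n\boldsymbol y+\mathcal R^T\Lambda^T\boldsymbol\lambda+B_n\boldsymbol\mu\\ \rho_zL_m\boldsymbol\lambda-\Lambda\mathcal R\boldsymbol y+B_m\boldsymbol z\\ -B_n^T\boldsymbol y\\ -B_m^T\boldsymbol\lambda\end{bmatrix},\qquad
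\mathcal A\omega=\mathcal B\omega+\begin{bmatrix}\mathcal R^T(\mathcal F(\boldsymbol y)+N_\Omega(\mathcal R\boldsymbol y))\\ \boldsymbol b+N_{\mathbb R_+^{mN}}(\boldsymbol\lambda)\\0\\0\end{bmatrix}.$$
Every zero of $\mathcal T$ has $\boldsymbol y=\mathbf 1_N\otimes x^*$ for a variational equilibrium $x^*$ [1, Theorem 1]. Given a design matrix $\Phi\succ0$, the algorithm is
$$\begin{aligned}\omega^{(k+1)}&=(I+\Phi^{-1}\mathcal A)^{-1}\tilde\omega^{(k)},\\ \tilde\omega^{(k+1)}&=\tilde\omega^{(k)}+(I+\Phi^{-1}\mathcal B)^{-1}(2\omega^{(k+1)}-\tilde\omega^{(k)})-\omega^{(k+1)}.\end{aligned}\tag{6}$$
The choice of $\Phi$ in [1] makes these steps distributed.

**Assumption 3.** *(Sum Rule) For each $i$, either $J_i$ is real-valued or $\Omega_i=\mathbb R^{n_i}$.*

Condition A concerns the penalty $\rho_\mu/2$, whereas $\mathcal T$ contains the full penalty $\rho_\mu$. So the algorithm automatically operates in the range $\rho>\rho^*$ of Theorem 1.

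**Theorem 3.** *Suppose Assumptions 1–3 hold and $\mathcal F_{\rho_\mu/2}$ is monotone. Then (6) is well defined, and the following hold for every initialization.*

*(i) If $\mathcal T$ has a zero, with equilibrium $x^*$, then $\sum_k\|\boldsymbol P(\boldsymbol y^{(k)}-\mathbf 1_N\otimes x^*)\|^2<\infty$.*

*(ii) If the game is fully coupled and has no shared constraints, then it has a unique Nash equilibrium $x^*$, and $\|\boldsymbol y^{(k)}-\mathbf 1_N\otimes x^*\|=O(r^k)$ for some $r<1$ independent of the initialization.*

*Proof.* See Appendix E. □

Part (ii) requires neither differentiability of the objectives nor polyhedrality of the local sets.

## V. Case Study: Nash-Cournot Games

### A. Linear Prices

In the game studied in [1],
$$J_i=f_i(x_i)-(\bar p-\Sigma Ax)^TA_ix_i,$$
where $f_i$ is the production cost, $A=[A_1,\dots,A_N]$ and $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_m)\succ0$. The columns of $A_i$ are distinct coordinate vectors, indicating the markets of firm $i$. Let $S_h$ be the set of firms in market $h$, and $N_h:=|S_h|$.

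**Proposition 1.** *For all proper, lower semicontinuous, convex production costs,*
$$\rho^*\le\frac{\max_hN_h\Sigma_h}{4\sigma_1}.$$
*Equality holds on every connected graph when all firms serve a single market at linear cost.*

*Proof.* Production costs add a monotone term to $\mathcal F_\rho$, so we may take them linear. Let $u^h\in\mathbb R^N$ list the entries of $u$ belonging to market $h$, padded with zeros, and let $U_h:=\mathbf 1^Tu^h$. Then
$$\langle u,Mu\rangle=\sum_h\Sigma_h(\|u^h\|^2+U_h^2).$$
With $e_j$ the $j$th coordinate vector,
$$\Gamma_M(u)=\sum_h\Sigma_h^2\sum_{j\in S_h}(u^h-U_he_j)^TL^+(u^h-U_he_j)\le\sum_h\frac{\Sigma_h^2}{\sigma_1}\big(N_h\|u^h\|^2+(N_h-2)U_h^2\big).$$
The bound follows from (5). In the single-market case, an eigenvector of $L$ for $\sigma_1$ attains it. □

The instance in [1] has $\sigma_1\approx0.4701$, and $\max_hN_h\Sigma_h=\|A^T\Sigma A\|$ is at most the reported Lipschitz constant $10.6646$. These two numbers alone certify $\rho_\mu=11.35$. By comparison, the analytic bound of [1] gives $115$, while a direct matrix test on that particular instance gives $2$.

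### B. A Congestion Surcharge

Consider one market with price slope $\Sigma$ and linear costs. Add to every objective the surcharge $\frac\kappa2(\mathbf 1^Tx-b)_+^2$, with $\kappa\ge0$. The pseudogradient stays Lipschitz and $\Sigma$-strongly monotone, so Condition B holds for every $\kappa$.

**Proposition 2.** *Some penalty makes $\mathcal F_\rho$ monotone if and only if*
$$\kappa\max_{0\le k\le N}\Big(\sqrt{Nk(N+1-k)}-k\Big)<2(N+1)\Sigma,$$
*where $k$ ranges over integers. The critical surcharge is $(4+o(1))\Sigma/\sqrt N$ as $N\to\infty$.*

*Proof.* Here $P=I$, and the sum in (S) is
$$\Sigma\,u^T(I+\mathbf{11}^T)u+\kappa(\vartheta^Tu)(\mathbf 1^Tu),\qquad\vartheta\in[0,1]^N.$$
This is affine in $\vartheta$, and suitable translations realize every vertex of the cube. Thus (S) holds exactly when the form is positive definite at each vertex.

Let $\vartheta$ be a vertex with $k$ ones. Put $C:=(I+\mathbf{11}^T)^{-1}=I-\mathbf{11}^T/(N+1)$ and substitute $u=C^{1/2}z$. The smallest eigenvalue of the resulting form is
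$$\Sigma+\frac\kappa2\Big(\vartheta^TC\mathbf 1-\sqrt{(\vartheta^TC\vartheta)(\mathbf 1^TC\mathbf 1)}\Big)=\Sigma-\kappa\,\frac{\sqrt{Nk(N+1-k)}-k}{2(N+1)}.$$
Theorem 1 gives the criterion. The maximum over $k$ is $(\frac12+o(1))N^{3/2}$. □

Any fixed positive surcharge therefore destroys Condition A in a large enough market, on every graph. In particular, (S) is strictly stronger than strong monotonicity for fully coupled games.

## VI. Conclusion and Future Directions

For real-valued objectives, a consensus penalty can make the extended pseudogradient monotone exactly when the game is strongly monotone in its coupled directions, uniformly over independent translations. The condition admits nonsmooth coupling, but no fully coupled game that is merely monotone. Our linear rate does not cover shared constraints, and it remains to find the weakest constraint qualification under which it does. Another open direction is the analogue of Theorem 1 when players estimate only an aggregate of the decisions.

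## Appendix

### A. Proof of Lemma 1

*Proof.* By (S), $F$ is monotone. It has full domain, so its values on the ball of radius $2$ about the origin have norm at most some $\Theta>0$.

Let $s\in F_i(a+u)$ and $s'\in F_i(a)$. Removing the rivals' private components from $u$ changes neither side of (H), so assume $u_j=P_ju_j$ for $j\ne i$. If $Pu=0$, then $u_{-i}=0$ and the claim follows from convexity. Otherwise fix an integer $k\ge\|Pu\|$.

Cut the segment from $a$ to $a+u$ into $k$ equal steps, and choose elements of $F_i$ at the intermediate points. By telescoping, one step has an increment $\Delta_i$ with
$$\langle\Delta_i,u_i\rangle\le\langle s-s',u_i\rangle/k.$$

For $j\ne i$, take $l:=\lceil k/\|Pu\|\rceil$ steps of $Pu/k$ from the origin. These stay in the ball of radius $2$. By telescoping, one step has an increment $\Delta_j$ of $F_j$ with
$$\langle\Delta_j,u_j\rangle\le2\Theta\|u_j\|/l\le2\Theta\|Pu\|^2/k.$$
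Since $u-Pu$ is a private direction of player $i$, $\Delta_j$ is also an increment of $F_j$ along $u/k$.

Property (S) with displacement $u/k$ gives $\sum_{j=1}^N\langle\Delta_j,u_j\rangle\ge0$. Hence (H) holds with $c=2(N-1)\Theta$. □

### B. Proof of Lemma 3

*Proof.* Let $H:=\mathcal R^T\mathcal F$. By (3), the graph of $H$ is $\{(Y(\chi),S(\chi))\mid\chi\in\mathbb R^{nN}\}$. Here $Y$ replaces each block $\chi_i^i$ by $p_i(\chi_i^i,\chi_i^{-i})$, and $S(\chi):=(\chi-Y(\chi))/t$. Both maps are Lipschitz by Lemma 2. Where all the $p_i$ are differentiable, the directional derivatives of $(Y,S)$ are exactly the pairs $(\boldsymbol v,\mathcal R^T[g_i]_i)$ with $(v_i,g_i)\in V_i$. Taking limits of difference quotients shows that monotonicity implies (4).

By (H), $H+cI$ is monotone. It is maximal, because $H+t^{-1}I$ is onto and $t^{-1}>c$. Let $\alpha:=c+\|K\|+1$. Then $H+K+(\alpha-1)I$ is maximally monotone. Define
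$$\Psi_\pm:=S+KY\pm\alpha Y.$$
By Minty's theorem, $\Psi_+$ is onto. Writing $\Delta$ for the difference between two points, monotonicity gives $\|\Delta Y\|\le\|\Delta\Psi_+\|$. Moreover, $\Delta S=\Delta\Psi_+-(K+\alpha I)\Delta Y$ and $\Delta\chi=\Delta Y+t\Delta S$. So $\Psi_+$ is a bi-Lipschitz bijection. We also have
$$\|\Delta\Psi_+\|^2-\|\Delta\Psi_-\|^2=4\alpha\langle\Delta S+K\Delta Y,\Delta Y\rangle. \tag{7}$$

Assume (4). Bi-Lipschitz maps preserve null sets. Thus, at almost every point, $\Psi_+^{-1}$ is differentiable and all the $p_i$ are differentiable at the preimage. There the chain rule, the infinitesimal form of (7), and (4) show that the derivative of $\Psi_-\circ\Psi_+^{-1}$ has norm at most $1$. A Lipschitz map with this property is nonexpansive. By (7), $H+K$ is monotone. It is maximal because $H+K+\alpha I$ is onto. □

### C. Proof of Theorem 1

*Proof.* **(a) implies (H).** Let $s\in F_i(a+u)$ and $s'\in F_i(a)$, and put $z:=\mathcal R_i^T(I-P_i)u_i$. Take $y_i':=a$ and $y_i:=a+Pu+z$. The latter differs from $a+u$ only by private directions of the rivals, so $s\in F_i(y_i)$. For $k\ne i$, take any $y_k'$ in the domain of $F_k$ and set $y_k:=y_k'+z$, keeping the same subgradient.

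Then $E(\boldsymbol y-\boldsymbol y')=d_i\|Pu\|^2$, and monotonicity of $\mathcal F_\rho$ gives
$$\langle s-s',u_i\rangle\ge-\rho d_i\|Pu\|^2. \tag{8}$$

Whenever (H) holds, we call the element of $V_i$ with coordinates $(0,w)$ the *response* to $w$. Its own block is $\xi=D_i(0,w)$, and it satisfies
$$q_i=-\|\xi\|^2/t,\qquad\|\xi\|\le\|w\|/(2\sqrt N). \tag{9}$$
By (3), $p_i$ is invariant along the rivals' private directions, so $D_i$ annihilates them.

**(a) implies (b).** Let $\mathcal F_\rho$ be monotone, where we may assume $\rho>0$. We prove (b) for every $\rho'>\rho$. By (8), we can take $c=\rho\max_id_i$, and then $\rho d_i\le1/(2t)$. By Lemma 3, the form
$$Q(\psi):=q(\psi)+\rho E(\boldsymbol v)$$
is positive semidefinite on every product of tangent spaces.

*Step 1: each objective is uniformly convex in its coupled directions.* For $z\in\mathbb R^{n_j}$, define the finite seminorm
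$$|z|_j:=\sup\big\|D_i\big(0,(\mathcal R_j^Tz)^{-i}\big)\big\|,$$
where the supremum runs over all $i\ne j$ and all points of differentiability of $p_i$. It vanishes on private directions. Conversely, if $|z|_j=0$, each Lipschitz map $p_i$, $i\neq j$, has zero derivative in that direction almost everywhere. It is therefore invariant along that direction, and $z$ is private by (3). Since the dimension is finite, there is $\nu\in(0,1]$ with $|z|_j\ge\nu\|P_jz\|$ for all $j$ and $z$.

We claim that, in every tangent space $V_j$,
$$q_j(v,g)\ge\frac{\nu^2}{2t}\|P_jv^j\|^2\quad\text{whenever all blocks of }v^{-j}\text{ are private}. \tag{10}$$
Setting those blocks to zero keeps the vector in $V_j$ and changes neither side, so assume $v=\mathcal R_j^Tz$. For each $i\ne j$, choose an arbitrary tangent space and take the response to $(\mathcal R_j^Tz)^{-i}$, with own block $\xi_i$.

The resulting tuple has $v_j=\mathcal R_j^Tz$ and $v_i=\mathcal R_j^Tz+\mathcal R_i^T\xi_i$ for $i\ne j$. Hence $E(\boldsymbol v)=\sum_{i\ne j}d_i\|\xi_i\|^2$. Now $Q\ge0$ and (9) give
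$$q_j(v,g)\ge\sum_{i\ne j}(t^{-1}-\rho d_i)\|\xi_i\|^2\ge\frac1{2t}\sum_{i\ne j}\|\xi_i\|^2.$$
Taking the supremum over the rivals' tangent spaces proves (10).

*Step 2: the interactions cannot cancel this convexity.* Fix any tangent spaces and any $\psi=(v_i,g_i)_i$ in their product. Put
$$u:=\mathcal R\boldsymbol v,\qquad W:=Q(\psi)+\rho E(\boldsymbol v).$$
Let $\beta$ be the tuple of responses to $(Pv_i)^{-i}$ in the same tangent spaces. Denote its stacked first components by $\boldsymbol e$, and let $\xi:=\mathcal R\boldsymbol e$. By (9), $q(\beta)=-\|\xi\|^2/t$ and $\|\boldsymbol e\|^2\le2\|\boldsymbol{Pv}\|^2$. Since $\rho L\preceq2cI$,
$$0\le Q(\beta)\le\rho E(\boldsymbol e)\le4c\|\boldsymbol{Pv}\|^2.$$
Applying the Cauchy-Schwarz inequality to the semidefinite forms $Q$ and $\rho E$ yields
$$|q(\psi,\beta)|\le|Q(\psi,\beta)|+\rho|E(\boldsymbol v,\boldsymbol e)|\le2\sqrt{2cW}\,\|\boldsymbol{Pv}\|.$$

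Each component of $\psi-\beta$ satisfies the hypothesis of (10). Therefore
$$\begin{aligned}\frac{\nu^2}{4t}\|Pu\|^2&\le\frac{\nu^2}{2t}\|P(u-\xi)\|^2+\frac1t\|\xi\|^2\le q(\psi-\beta)-q(\beta)\\&=q(\psi)-2q(\psi,\beta)\le W+6\sqrt{cW}\,\|\boldsymbol{Pv}\|.\end{aligned}$$
By (2), $\|\boldsymbol{Pv}\|^2\le2N\|Pu\|^2+2N^2W/\rho$. Combining the last two estimates,
$$\|\boldsymbol{Pv}\|^2\le C_1W+C_2\sqrt W\,\|\boldsymbol{Pv}\|,\qquad C_1:=\frac{8Nt}{\nu^2}+\frac{2N^2}\rho,\quad C_2:=\frac{48Nt\sqrt c}{\nu^2}.$$
Hence $\|\boldsymbol{Pv}\|^2\le(2C_1+C_2^2)W$, with constants independent of the tangent spaces. For $\rho'>\rho$ we obtain
$$q(\psi)+\rho'E(\boldsymbol v)\ge\min\Big\{1,\frac{\rho'-\rho}\rho\Big\}W\ge\eta\|\boldsymbol{Pv}\|^2$$
with a uniform $\eta>0$. Lemma 3 with $K=\rho'L_n-\eta\boldsymbol P$ proves (b).

**(b) implies (c).** Statement (b) implies (a), and hence (H). Taking $y_i=a_i+u$ and $y_i'=a_i$ makes the Laplacian term vanish, which gives (S) with modulus $N\eta$.

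**(c) implies (a).** Fix tangent spaces $V_i$ at points $(\zeta_i^0,w_i^0)$, and let $s_i^0\in F_i(a_i)$ be the corresponding points of the graphs under (3). Let $\psi\in\prod_iV_i$ have coordinates $(\zeta_i,v_i^{-i})$.

We first move $\psi$ to a tangent tuple on consensus. By Lemma 2, the map $x\mapsto[D_i(\zeta_i,x_{-i})]_i$ is a contraction with factor $\frac12$. Let $\bar u$ be its fixed point, and let $\bar\psi$ have coordinates $(\zeta_i,\bar u_{-i})$. All first components of $\bar\psi$ equal $\bar u$.

The difference $\beta:=\psi-\bar\psi$ is a tuple of responses, with first components $\boldsymbol e=\boldsymbol v-\mathbf 1_N\otimes\bar u$. By (9), $q(\beta)\le0$ and $\|\mathbf 1_N\otimes\mathcal R\boldsymbol e\|\le\frac12\|\boldsymbol e\|$. Applying (2) to $\boldsymbol e$ gives
$$\|\boldsymbol e\|^2\le4N^2E(\boldsymbol e)=4N^2E(\boldsymbol v). \tag{11}$$

Next we differentiate (S) along $\bar\psi$. For $h>0$, let $x(h)$ be the fixed point of the $\frac12$-contraction
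$$x\mapsto\big[p_i(\zeta_i^0+h\zeta_i,\ w_i^0+x_{-i})-p_i(\zeta_i^0,w_i^0)\big]_i .$$
This map moves $h\bar u$ by $o(h)$, so $x(h)=h\bar u+o(h)$. By (3),
$$s_i^0+(h\zeta_i-x_i(h))/t\in F_i(a_i+x(h)).$$
Apply (S) with displacement $x(h)$, divide by $h^2$, and let $h\to0$. This gives $q(\bar\psi)\ge\eta\|P\bar u\|^2$.

Differentiating (H) shows that $\tilde q(\psi):=q(\psi)+c\|\boldsymbol{Pv}\|^2$ is positive semidefinite on $\prod_iV_i$. For $\epsilon\in(0,1)$, Young's inequality gives
$$\begin{aligned}\tilde q(\psi)&\ge(1-\epsilon)\tilde q(\bar\psi)-\epsilon^{-1}\tilde q(\beta)\ge(1-\epsilon)(\eta+cN)\|P\bar u\|^2-\epsilon^{-1}c\|\boldsymbol e\|^2,\\ c\|\boldsymbol{Pv}\|^2&\le(1+\epsilon)cN\|P\bar u\|^2+(1+\epsilon^{-1})c\|\boldsymbol e\|^2.\end{aligned}$$
Choose $\epsilon=\eta/(\eta+2cN)$ and subtract. The terms in $\bar u$ cancel, and (11) yields
$$q(\psi)\ge-4N^2c\,(3+4cN/\eta)\,E(\boldsymbol v).$$
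Lemma 3 now proves (a).

**The remaining claims.** Lemma 1 covers real-valued objectives. The monotonicity inequality is preserved by increasing $\rho$ and by taking limits in $\rho$, so the admissible values form an interval $[\rho^*,\infty)$. Maximality follows from (8) and Lemma 3. For $\rho'>\rho^*$, apply the proof of (b) with any $\rho\in(\rho^*,\rho')$.

If $\rho^*=0$, then (8) shows that the union of the graphs of $\partial J_i(\cdot\,;w)$ and $\partial J_i(\cdot\,;w')$ is monotone. Both are maximal, so they coincide, and the game is decoupled. The converse follows from convexity. □

### D. Proof of Theorem 2

*Proof.* A locally Lipschitz map is monotone if and only if the quadratic form of its Jacobian is nonnegative wherever the Jacobian exists. For $\mathcal F_\rho$, write $v_i=u+e_i$ with $u=\mathcal R\boldsymbol v$, so that $e_i^i=0$. The relevant forms are
$$\langle u,Mu\rangle+\sum_j\Big(\sum_{i\ne j}\langle M_{ij}^Tu_i,e_i^j\rangle+\rho\sum_{i,k\ne j}L_{ik}\langle e_i^j,e_k^j\rangle\Big),\qquad M\in\mathcal M.$$
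The matrix obtained from $L$ by deleting row and column $j$ is positive definite. Using $LL^+=I-\mathbf{11}^T/N$, one checks that its inverse has entries
$$L^+_{ik}-L^+_{ij}-L^+_{jk}+L^+_{jj}=\langle\phi_i-\phi_j,\phi_k-\phi_j\rangle.$$
Minimizing over the free variables $e_i^j$, $i\ne j$, leaves $\langle u,Mu\rangle-\Gamma_M(u)/(4\rho)$. This gives (5), and maximality follows from Theorem 1. □

### E. Proof of Theorem 3

*Proof.* By Assumption 3, $F_i+N_{\Omega_i}$ is the subdifferential of $J_i$ plus the indicator of $\Omega_i$. Theorem 1, applied to these objectives, shows that the monotone operator $\mathcal F_{\rho_\mu/2}+\mathcal R^TN_\Omega\mathcal R$ is maximal. Hence $\mathcal A$ and $\mathcal B$ are maximally monotone, and (6) is well defined. Theorem 1, applied to the original objectives, gives $\eta>0$ such that $\mathcal F_{\rho_\mu}-\eta\boldsymbol P$ is monotone. Below, $C$ denotes constants independent of $k$ and of the initialization.

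Write $\omega:=\omega^{(k+1)}$, let $\omega'$ be the output of the second resolvent in (6), and put $a:=\Phi(\tilde\omega^{(k)}-\omega)\in\mathcal A\omega$. Then
$$\delta:=a+\mathcal B\omega=(\Phi+\mathcal B)(\omega-\omega')\in\mathcal T\omega. \tag{12}$$
For a zero $\omega^*$ of $\mathcal T$, let $a^*:=-\mathcal B\omega^*$ and $\tilde\omega^*:=\omega^*+\Phi^{-1}a^*$. Since $\tilde\omega^{(k+1)}=\omega'+\Phi^{-1}a$, expanding the squares gives
$$\begin{aligned}&\|\tilde\omega^{(k)}-\tilde\omega^*\|_\Phi^2-\|\tilde\omega^{(k+1)}-\tilde\omega^*\|_\Phi^2\\&\quad=\|\omega-\omega'\|_\Phi^2+2\langle a-a^*,\omega-\omega^*\rangle+2\langle\mathcal B(\omega'-\omega^*),\omega'-\omega^*\rangle.\end{aligned}\tag{13}$$
The three terms on the right are nonnegative, so each is summable over $k$.

(i) The quadratic form of $\mathcal B$ is positive semidefinite, so
$$\langle\mathcal B(\omega-\omega^*),\omega-\omega^*\rangle\le2\langle\mathcal B(\omega'-\omega^*),\omega'-\omega^*\rangle+C\|\omega-\omega'\|_\Phi^2.$$
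Thus $\langle\delta,\omega-\omega^*\rangle$ is summable. It is at least $\eta\|\boldsymbol P(\boldsymbol y^{(k+1)}-\boldsymbol y^*)\|^2$, which proves (i).

(ii) We establish a global error bound. The passage from such a bound to a linear rate is standard; see, e.g., [15].

Now $\omega=[\boldsymbol y;\boldsymbol\mu]$. The operator $\mathcal S:=\mathcal F_{\rho_\mu}+\mathcal R^TN_\Omega\mathcal R$ is maximally and $\eta$-strongly monotone, so it has a unique zero $\boldsymbol y^*$. Write this as $\mathcal R^Ts^*+\rho_\mu L_n\boldsymbol y^*=0$. Multiplying by $\mathbf 1_N^T\otimes I_n$ gives $s^*=0$. Hence $\boldsymbol y^*=\mathbf 1_N\otimes x^*$ for a Nash equilibrium $x^*$. Every equilibrium yields a zero of $\mathcal S$, so $x^*$ is unique. The set $\mathcal Z:=\{\boldsymbol y^*\}\times\ker B_n$ consists of zeros of $\mathcal T$, and $\mathcal B$ vanishes on it.

The two components of $\delta$ are
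$$\delta_2=-B_n^T\boldsymbol y,\qquad\delta_1=\mathcal R^Ts-\rho_\mu B_n\delta_2+B_n\boldsymbol\mu,$$
for some $s\in\mathcal F(\boldsymbol y)+N_\Omega(\mathcal R\boldsymbol y)$. Thus $s=(\mathbf 1_N^T\otimes I_n)\delta_1$, and consequently $\|B_n\boldsymbol\mu\|\le C\|\delta\|$. Since $\delta_1-B_n\boldsymbol\mu\in\mathcal S\boldsymbol y$, strong monotonicity gives $\|\boldsymbol y-\boldsymbol y^*\|\le C\|\delta\|$. So $\mathrm{dist}(\omega,\mathcal Z)\le C\|\delta\|$.

Let $\varrho_k$ be the $\Phi$-distance from $\tilde\omega^{(k)}$ to $\mathcal Z$. From $\tilde\omega^{(k)}=\omega+\Phi^{-1}(\delta-\mathcal B\omega)$ and (12), we get $\varrho_k\le C\|\omega-\omega'\|_\Phi$. From (13), $\varrho_{k+1}^2\le\varrho_k^2-\|\omega-\omega'\|_\Phi^2$. Hence $\varrho_k$ decreases geometrically, at a rate independent of the initialization. Finally,
$$\|\boldsymbol y^{(k+1)}-\boldsymbol y^*\|\le C\|\omega-\omega'\|_\Phi\le C\varrho_k.\qquad\square$$
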